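\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{A Short Proof of the Efficiency Bound for Base Station Association in Downlink OFDMA Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a downlink OFDMA network in which the base stations use disjoint bands, maximize their sum rates, and charge Vickrey--Clarke--Groves taxes, while each user chooses a base station. Hong and Garcia proved that every Nash equilibrium of this association game attains at least $\frac12$ of the throughput of the best association. Most of their proof is a case analysis showing that the water-filling throughput of a cell is submodular in its set of users. We replace that analysis by one identity: the throughput is a weighted integral, over all water levels, of the volume of water below the level, truncated at the power budget. The integrand is submodular at every level, and a short, self-contained proof of the full theorem follows. We also show that if the users' rates carry individual weights and power is optimized, the sharp constant is $\frac13$ instead.
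\end{abstract}

\begin{IEEEkeywords}
Base Station Association, Water-Filling, Submodularity, Nash Equilibrium, Price of Anarchy
\end{IEEEkeywords}

\section{Introduction}

We consider several base stations (BSs) that serve a common population of users over disjoint sets of OFDMA channels. In the mechanism of Hong and Garcia \cite{hong12}, each user joins one BS. Each BS then maximizes the sum rate of its cell and collects Vickrey--Clarke--Groves (VCG) taxes. The main guarantee for this mechanism \cite[Theorem 3]{hong12} is that every Nash equilibrium (NE) achieves at least half of the optimal throughput.

The guarantee rests on a diminishing returns property: a user adds less throughput to a larger set of users. When the BS optimizes its powers, two effects make this property hard to see.

1) A new user may displace other users on many channels at once.

2) A new user may also lower the water level. This changes the powers on channels it does not use, and can switch some of them off.

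Both effects are easy to handle if the water level is held fixed. Our approach is therefore to write the throughput as an integral over fixed levels, in which the optimal level does not appear.

\subsection{Literature Review}

The proof in \cite{hong12} reduces submodularity to a change in one channel gain and differentiates the throughput with respect to that gain. It distinguishes four ways in which the set of active channels can change, and treats both one-sided derivatives. A further reduction handles channels on which the two sets of users have different best gains. Vetta's theorem on valid utility games \cite{vetta02} then gives the factor $\frac12$.

The closest later work we know is that of Thekumparampil, Thangaraj and Vaze \cite{ttv14}, who prove that the water-filling rate is submodular in the set of \emph{channels}; see also the survey \cite{tohidi20}. In our model this is the special case in which each user has a single channel of its own. Their proof orders four water levels, decomposes the four active sets, establishes a majorization relation, and applies Karamata's inequality. Bai and Cardonha \cite{bai23} prove a related statement for a continuous knapsack with concave piecewise-linear utilities, by comparing greedy solutions. Neither statement involves users competing for the same channel.

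The ingredients of our proof are classical. Writing Gaussian rates as integrals over levels and optimizing level by level is a technique of Tse \cite{tse99} and of Tse and Hanly \cite{tse98}. Our identity is a continuous counterpart of the formula that expresses the value of Edmonds' greedy algorithm through the ranks of level sets \cite{edmonds70}. It is well known that sums of maxima are submodular \cite{nwf78}, and that truncation preserves monotone submodularity \cite{lovasz83}. The step from submodularity to the factor $\frac12$ is Vetta's argument \cite{vetta02}, in the form given by Roughgarden \cite{roughgarden15}. We have not seen the identity used to prove submodularity of water-filling. Every fact that we need is proved below.

\subsection{Contributions}

\begin{itemize}
\item We give a short proof of \cite[Theorem 3]{hong12}, for both equal and optimized powers and for arbitrary gains, bandwidths, budgets and BS weights. The proof does not differentiate the throughput, track active channels, or compare the water levels of different sets of users. Ties between gains need no special treatment. Even the optimality of water-filling is not assumed, since it comes out of the same computation.

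\item We examine the remark in \cite[Section V]{hong12} that the results carry over to rates with user-specific weights. For the efficiency bound, this is correct under equal powers. Under optimized powers it is not, and we prove that the sharp constant is $\frac13$. This part is not used in the main proof.
\end{itemize}
The results of \cite{hong12} on NP-hardness, truthful reporting and convergence of the dynamics are separate from the efficiency theorem, and we do not revisit them.

Section \ref{secModel} describes the network and the game. Section \ref{secNE} contains the whole proof of the theorem. Section \ref{secDiscussion} treats user-specific weights, and Section \ref{secConclusion} concludes.

\emph{Notations}: Logarithms are natural, and $[x]^+\triangleq\max\{x,0\}$. For real $x$ we set $x/\infty=0$ and $[x-\infty]^+=0$. Replacing the $i$th entry $\ba[i]$ of a vector $\ba$ by $w$ gives $[w,\ba_{-i}]$. For a set function $f$, we write $f(i\mid\cS)\triangleq f(\cS\cup\{i\})-f(\cS)$, and we abbreviate $\cS\setminus\{i\}$ to $\cS\setminus i$.

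\section{System Model and Problem Formulation}\label{secModel}

The model is that of \cite{hong12}. Let $\cN$ and $\cW$ be the finite sets of users and BSs. BS $w$ has a power budget $\bar p_w\ge0$, a weight $\alpha_w\ge0$, and its own finite set $\cK_w$ of channels, each of bandwidth $\Delta f_w$. On channel $k$, user $i$ has gain $|h_i^k|^2\ge0$ and noise power $n_i^k>0$. With $\tau>0$ denoting the capacity gap, define the \emph{floors}
\[
\nu_i^k\triangleq\frac{\tau n_i^k}{|h_i^k|^2}\in(0,\infty],
\qquad
\nu_{\cS}^k\triangleq\min_{i\in\cS}\nu_i^k\quad(\cS\subseteq\cN),
\]
where $\nu_\emptyset^k=\infty$. A channel $k\in\cK_w$ serves one user. If it serves user $i$ with power $p$, it delivers the rate $\Delta f_w\log(1+p/\nu_i^k)$.

\subsection{The Per-BS Throughput}

Suppose that BS $w$ serves the set $\cS$. Whatever the powers are, the sum rate is maximized by giving each channel to a user with the lowest floor. Under the \emph{channel assignment} (CA) strategy the powers are equal, and the weighted throughput is
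\begin{equation}
R_w(\cS)=\alpha_w\Delta f_w\sum_{k\in\cK_w}\log\Big(1+\frac{\bar p_w}{|\cK_w|\,\nu_{\cS}^k}\Big).\tag{CA}
\end{equation}
Under the \emph{channel assignment and power allocation} (CAPA) strategy, it is
\begin{equation}
R_w(\cS)=\alpha_w\Delta f_w\max_{p^k\ge0,\ \sum_kp^k\le\bar p_w}\ \sum_{k\in\cK_w}\log\Big(1+\frac{p^k}{\nu_{\cS}^k}\Big).\tag{CAPA}
\end{equation}
In both cases $R_w(\emptyset)=0$.

\subsection{The Association Game}

An association profile $\ba\in\cW^{\cN}$ places the users $\cN_w(\ba)\triangleq\{i:\ba[i]=w\}$ at BS $w$. Its weighted system throughput is
\[
R(\ba)\triangleq\sum_{w\in\cW}R_w(\cN_w(\ba)).
\]
Each weight $\alpha_w$ is counted once, as in the objective of problem (SYS) in \cite{hong12}.

The VCG tax of a user is the weighted rate that the others in its cell lose through its presence. Its weighted rate minus this tax is therefore its marginal contribution to the cell:
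\begin{equation}
U_i([w,\ba_{-i}])=R_w\big(i\mid\cN_w(\ba)\setminus i\big).\label{eqUtility}
\end{equation}
The association game $\cG$ is the game in which each user $i$ selects a BS and receives the utility \eqref{eqUtility}. A profile $\ba$ is a pure NE if $U_i([w,\ba_{-i}])\le U_i(\ba)$ for all $i$ and $w$. A move by user $i$ changes $U_i$ and $R$ by the same amount, so every maximizer of $R$ is a pure NE, as noted in \cite[Theorem 2]{hong12}.

\section{Efficiency of Nash Equilibria}\label{secNE}

\subsection{An Integral Formula for Water-Filling}

Think of channel $k$ as a vessel of unit width whose bottom is at height $\nu^k$. Filling all the vessels to level $t$ takes the volume $\sum_k[t-\nu^k]^+$.

\begin{lemma}\label{lemIntegral}
{\it For any $P\ge0$ and any finite family of floors $\nu^k\in(0,\infty]$,
\begin{equation}
\max_{p^k\ge0,\ \sum_kp^k\le P}\ \sum_k\log\Big(1+\frac{p^k}{\nu^k}\Big)
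=\int_0^\infty\min\Big\{P,\ \sum_k[t-\nu^k]^+\Big\}\frac{dt}{t^2}.\label{eqIntegral}
\end{equation}}
\end{lemma}

{\it Proof:} Channels with $\nu^k=\infty$ contribute to neither side, so discard them. If no channel remains, both sides are zero. For $0<\nu<\infty$ and $p\ge0$, exchanging the order of integration gives
\begin{equation}
\log\Big(1+\frac p\nu\Big)=\int_\nu^{\nu+p}\!\!\int_s^\infty\frac{dt}{t^2}\,ds
=\int_0^\infty\min\{p,[t-\nu]^+\}\frac{dt}{t^2}.\label{eqOneChannel}
\end{equation}
Every feasible power vector satisfies, for every $t$,
\begin{equation}
\sum_k\min\{p^k,[t-\nu^k]^+\}\le\min\Big\{P,\ \sum_k[t-\nu^k]^+\Big\}.\label{eqPointwise}
\end{equation}
By continuity there is a $\lambda$ with $\sum_k[\lambda-\nu^k]^+=P$. For the feasible choice $p^k=[\lambda-\nu^k]^+$, both sides of \eqref{eqPointwise} equal $\sum_k[\min\{\lambda,t\}-\nu^k]^+$, for all $t$ at once. Integrating \eqref{eqPointwise} against $dt/t^2$ and using \eqref{eqOneChannel} proves \eqref{eqIntegral}.\hfill$\blacksquare$

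\subsection{Submodularity of the Per-BS Throughput}

A set function $f$ is \emph{monotone submodular} if
\begin{equation}
0\le f(i\mid\cT)\le f(i\mid\cS),\qquad\forall\ i\in\cN,\ \ \forall\ \cS\subseteq\cT\subseteq\cN.\label{eqSubmodular}
\end{equation}

\begin{lemma}\label{lemSubmodular}
{\it Under either CA or CAPA, $R_w$ is monotone submodular.}
\end{lemma}

{\it Proof:} Given numbers $c_j^k\ge0$, let
\[
V(\cS)\triangleq\sum_{k\in\cK_w}\max_{j\in\cS}c_j^k,\qquad F(\cS)\triangleq\min\{\bar p_w,V(\cS)\},
\]
where an empty maximum is $0$. The increments of these functions are
\[
V(i\mid\cS)=\sum_{k\in\cK_w}\Big[c_i^k-\max_{j\in\cS}c_j^k\Big]^+,\qquad
F(i\mid\cS)=\min\big\{V(i\mid\cS),\ [\bar p_w-V(\cS)]^+\big\}.
\]
Both are nonnegative, and neither increases when $\cS$ grows. Hence $V$ and $F$ satisfy \eqref{eqSubmodular}.

Under CA, $R_w$ is the function $V$ with $c_j^k=\alpha_w\Delta f_w\log\big(1+\bar p_w/(|\cK_w|\nu_j^k)\big)$. Under CAPA, Lemma \ref{lemIntegral} gives
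\begin{equation}
R_w(\cS)=\alpha_w\Delta f_w\int_0^\infty\min\Big\{\bar p_w,\ \sum_{k\in\cK_w}\max_{j\in\cS}\,[t-\nu_j^k]^+\Big\}\frac{dt}{t^2}.\label{eqMixture}
\end{equation}
For each $t$, the minimum in \eqref{eqMixture} is the function $F$ with $c_j^k=[t-\nu_j^k]^+$. Integration preserves the inequalities \eqref{eqSubmodular}.\hfill$\blacksquare$

\subsection{The Efficiency Bound}

\begin{theorem}[Hong and Garcia]\label{thmMain}
{\it Suppose that each BS uses CA or CAPA. Then every pure NE $\ba$ of $\cG$ satisfies
\[
R(\ba)\ge\tfrac12\max_{\ba^*}R(\ba^*).
\]
The same bound holds for the expected throughput of every mixed NE.}
\end{theorem}

{\it Proof:} Take any two profiles $\ba$ and $\ba^*$, and write $\cS_w=\cN_w(\ba)$ and $\cO_w=\cN_w(\ba^*)$. Add the users of $\cO_w$ to $\cS_w$ one at a time. Each user $i$ joins a superset of $\cS_w\setminus i$, so Lemma \ref{lemSubmodular} and \eqref{eqUtility} give
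\begin{equation}
R_w(\cO_w)\le R_w(\cS_w\cup\cO_w)\le R_w(\cS_w)+\sum_{i\in\cO_w}U_i([w,\ba_{-i}]).\label{eqAdd}
\end{equation}
Next, build $\cS_w$ from the empty set one user at a time. Now each user $i$ joins a subset of $\cS_w\setminus i$, so
\begin{equation}
\sum_{i\in\cS_w}U_i(\ba)\le R_w(\cS_w).\label{eqBuild}
\end{equation}
If $\ba$ is a pure NE, we obtain
\begin{equation}
R(\ba^*)\stackrel{(a)}{\le}R(\ba)+\sum_{i\in\cN}U_i([\ba^*[i],\ba_{-i}])
\stackrel{(b)}{\le}R(\ba)+\sum_{i\in\cN}U_i(\ba)
\stackrel{(c)}{\le}2R(\ba),\label{eqChain}
\end{equation}
where $(a)$ and $(c)$ are \eqref{eqAdd} and \eqref{eqBuild} summed over $w$, and $(b)$ is the equilibrium condition. If $\ba$ is drawn from a mixed NE, then $(a)$ and $(c)$ hold for every realization and $(b)$ holds in expectation.\hfill$\blacksquare$

The usual two-player example for such games shows that the constant cannot be raised.

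\begin{example}
Take two BSs with one channel each and $\alpha_w=\Delta f_w=\bar p_w=1$, so that CA and CAPA coincide. User 1 has floor $1$ at both BSs. User 2 has floor $1$ at BS 1 and floor $\infty$ at BS 2. The profile $[1,2]$ is an NE with throughput $\log2$, while $[2,1]$ has throughput $2\log2$.\hfill$\blacksquare$
\end{example}

\section{Discussion and Extensions}\label{secDiscussion}

Suppose now that user $i$ has its own weight $\gamma_i\ge0$. Let $R_w(\cS)$ be the largest value of $\alpha_w\sum_{i\in\cS}\gamma_ir_i$ that BS $w$ can attain under its strategy, where $r_i$ is the rate of user $i$. Define $R$ and the utilities \eqref{eqUtility} from these functions as before.

Under CA, the proof of Theorem \ref{thmMain} goes through after multiplying $c_j^k$ by $\gamma_j$. Under CAPA, the best user on a channel can depend on the power, so \eqref{eqMixture} no longer applies. In fact the bound $\frac12$ fails.

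\begin{example}\label{exWeights}
Let two BSs use CAPA, with $\cK_1=\{1,2\}$, $\cK_2=\{3\}$ and $\alpha_w=\Delta f_w=\bar p_w=1$. For $L>1$, take three users with
\[
\nu_1^1=\nu_1^3=L,\quad\nu_2^2=L+1,\quad\nu_3^1=\frac1L,\qquad
\gamma_1=\gamma_2=\frac1{\log(1+1/L)},\quad\gamma_3=\frac1{\log(1+L)}.
\]
All other floors are infinite. Then $R_1(\{1\})=R_2(\{1\})=1$. We have $R_1(\{1,2\})=1$, because these two users have equal weights and the water level $L+1$ leaves channel 2 without power. We also have $R_1(\{1,3\})=1$, because at BS 1 these two users can use only channel 1, where each obtains the weighted rate $1$ at full power. Users 2 and 3 contribute nothing at BS 2. Hence $[1,2,2]$ is an NE with throughput $1$.

In the profile $[2,1,1]$, BS 1 can give power $\delta\in(0,1)$ to user 3 and the rest to user 2. Thus
\[
R([2,1,1])\ge1+\frac{\log\big(1+\frac{1-\delta}{L+1}\big)}{\log(1+1/L)}+\frac{\log(1+\delta L)}{\log(1+L)}.
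\]
The right side exceeds $2.4$ for $L=100$ and $\delta=0.2$. For fixed $\delta$, it tends to $3-\delta$ as $L\to\infty$.\hfill$\blacksquare$
\end{example}

This family is asymptotically the worst case, as we prove in the Appendix.

\begin{proposition}\label{propWeights}
{\it Under CAPA with arbitrary user weights $\gamma_i\ge0$, every pure NE $\ba$ satisfies $R(\ba)\ge\frac13\max_{\ba^*}R(\ba^*)$. No larger constant holds for all networks and weights.}
\end{proposition}

\section{Conclusion}\label{secConclusion}

The water-filling sum rate of a cell is a nonnegative mixture of truncated sums of maxima. This representation makes its submodularity evident, and the efficiency theorem of Hong and Garcia then follows from two telescoping sums. With user-specific weights and optimized powers, submodularity can fail, and the sharp guarantee drops from $\frac12$ to $\frac13$.

\section*{Appendix: Proof of Proposition \ref{propWeights}}

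Sharpness follows from Example \ref{exWeights}. For the bound, fix a pure NE $\ba$, a profile $\ba^*$ and a BS $w$. Write $\cS=\cN_w(\ba)$ and $\cO=\cN_w(\ba^*)$, and choose an optimal allocation of BS $w$ for each of these sets.

In the allocation for $\cS$, let $v_k$ be the weighted rate on channel $k$, so that $\sum_kv_k=R_w(\cS)$. In the allocation for $\cO$, let user $i$ receive the channels $\mathcal{C}_i$, the total power $\theta_i\bar p_w$ and the weighted rate $\rho_i$. The sets $\mathcal{C}_i$ are disjoint and $\sum_i\rho_i=R_w(\cO)$, and we may take $\theta_i\ge0$ with $\sum_i\theta_i\le1$.

For $i\in\cO$, serve $\cS\cup\{i\}$ as follows. On $\mathcal{C}_i$, copy the allocation for $\cO$. On the other channels, copy the allocation for $\cS$ with its powers multiplied by $1-\theta_i$. This respects the budget. Each rate is concave in its power and vanishes at zero power, so
\[
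R_w(\cS\cup\{i\})\ge\rho_i+(1-\theta_i)\sum_{k\in\cK_w\setminus\mathcal{C}_i}v_k
\ge\rho_i+(1-\theta_i)R_w(\cS)-\sum_{k\in\mathcal{C}_i}v_k.
\]
A BS may leave a user unserved, so $R_w(\cS\setminus i)\le R_w(\cS)$. By \eqref{eqUtility},
\[
U_i([w,\ba_{-i}])\ge\rho_i-\theta_iR_w(\cS)-\sum_{k\in\mathcal{C}_i}v_k.
\]
Summing over $i\in\cO$ gives the following substitute for \eqref{eqAdd}:
\[
R_w(\cO)\le2R_w(\cS)+\sum_{i\in\cO}U_i([w,\ba_{-i}]).
\]

For $i\in\cS$, switching off the channels of user $i$ in the allocation for $\cS$ leaves a feasible allocation for $\cS\setminus i$. Hence $U_i(\ba)$ is at most the sum of $v_k$ over those channels, and \eqref{eqBuild} still holds. Summing over $w$ and using the equilibrium condition as in \eqref{eqChain}, we get $R(\ba^*)\le2R(\ba)+\sum_iU_i(\ba)\le3R(\ba)$.\hfill$\blacksquare$

\end{document}
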